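# Distributed Multitask Learning: The One-Round Threshold for Support Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We study recovery of the support shared by $m$ sparse regression tasks, when every task sits on its own machine and every machine sends one message. We give a sketched, higher-order version of the debiased lasso that recovers much weaker signals than the DSML estimator of Wang, Kolar and Srebro. We also prove a lower bound for all one-round protocols. For short messages in high dimension, the two bounds determine the polynomial order of the smallest recoverable signal.

## 1 Introduction

When many regression tasks depend on the same few variables, a variable can be identified even if it is too weak to be seen in any single task. If the tasks are stored on different machines, the size of this gain depends on how much they can communicate.

Consider $m$ tasks with $n$ samples each, $p$ variables, and a shared support of size at most $s$. Write $L=\log p$, take the noise level to be one, and let $\tau$ be the smallest root mean square coefficient of a relevant variable. Wang, Kolar and Srebro [2015] showed that their one-round method, DSML, finds the support when
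$$\tau^2\gtrsim \frac1n\Big(1+\frac Lm\Big)+\Big(\frac{sL}{n}\Big)^2 .$$
Neither term tends to zero as tasks are added.

We improve both terms and keep the single round. With messages of the same order of length, the first term can be replaced by
$$\tau_c^2=\frac1n\Big(\sqrt{\frac Lm}+\frac Lm\Big),$$
which is necessary even when all data are pooled. The second term is a bias. We reduce it by a correction of depth $d$, which the master computes from random sketches of the local Hessians. Each level of correction lowers the bias, but with short sketches it raises the variance.

Our lower bound shows that no protocol avoids this trade-off. With $kp$ bits per machine, in the range given in Corollary 4, the optimal threshold is
$$\tau^2=n^{\pm\varepsilon}\,\max_{d\ge0}\ \min\left\{\Big(\frac sn\Big)^{d+1},\ \frac{(s/k)^d}{n\sqrt m}\right\}. \tag{1}$$
As a function of $m$ this is a staircase, and the DSML bias is its first plateau. Table 1 compares the conditions for support recovery, and Table 2 compares the errors.

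| Approach | Numbers sent per machine | Assumptions | Sufficient $\tau^2$ |
|---|---|---|---|
| Group lasso | $O(np)$ or $O(p^2)$ | Mutual incoherence | $\frac1n(1+\frac Lm)$ |
| DSML | $O(p)$ | $n\gtrsim sL$ | $\frac1n(1+\frac Lm)+(\frac{sL}n)^2$ |
| Here, $d=0$ | $O(p)$ | $n\gtrsim sL$ | $\tau_c^2+(\frac{sL}n)^2$ |
| Here, $d\ge1$, $1\le r\le s$ | $O(drpL^2)$ | $\rho\le c$ | $\tau_c^2(\frac{Cs}r)^d+(\frac{sL}n)^2\rho^{2d}$ |
| Here, $d\asymp L$, $r\asymp s$ | $O(spL^3)$ | $\rho\le c$ | $\tau_c^2$ |

*Table 1: Support recovery. The parameter $r$ sets the sketch size. We obtain $\rho\asymp s\sqrt{L/n}$ in polynomial time, and $\rho\asymp\sqrt{sL/n}$ with exhaustive local computation.*

| Approach | $\ell_1/\ell_2$ estimation error | Prediction error |
|---|---|---|
| DSML | $\frac s{\sqrt n}\sqrt{1+\frac Lm}+\frac{s^2L}n$ | $\frac sn(1+\frac Lm)+\frac{s^3L^2}{n^2}$ |
| Here | $\frac s{\sqrt n}\sqrt{1+\frac L{sm}}$ | $\frac sn(1+\frac L{sm})$ |

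*Table 2: Errors of each method under its own signal condition.*

## 2 Distributed Learning and Communication Limits

Much of the work on distributed sparse regression assumes that all machines share one coefficient vector. One can then average debiased lasso estimates [Lee et al., 2017], and communication lower bounds follow from distributed data processing inequalities [Braverman et al., 2016]. In our problem the coefficients and the design covariance both change from machine to machine, so only evidence about the support can be pooled.

For this heterogeneous setting, the closest follow-up to DSML that we know is SHIR [Cai, Liu and Xia, 2022]. It avoids the debiasing error in one round by transmitting each $p\times p$ Hessian, and it matches a pooled penalized estimator. Its selection theory uses an irrepresentable condition. We ask what can be done with messages of length close to $p$.

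The centralized benchmark $\tau_c$ is the chi-square level. Butucea et al. [2023] established it for group selection in the Gaussian sequence model; see also Kolar et al. [2011]. Ren et al. [2019] use chi-type statistics for multiple Gaussian graphs with pooled data, under $n\gg s^2(m+L)^2$. Our depth-zero result brings this known level to DSML. The main contributions here are the higher depths and the matching lower bound.

Several of our tools are borrowed:

- Products of independent estimates remove an unknown variance, as in Chen and Qin [2010].
- Gaussian Hessian sketches appear in Pilanci and Wainwright [2016], and Neumann series with independent Hessian estimates in Agarwal et al. [2017]. Kong and Valiant [2018] meet a related bias–variance trade-off for polynomial approximations of an inverse covariance.
- The master's iteration is a form of iterative hard thresholding [Blumensath and Davies, 2009].
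- Our hard instance extends the hidden correlation of Cai and Guo [2017] to a cycle of layers.
- We handle arbitrary messages with the pinning lemma [Montanari, 2008; Raghavendra and Tan, 2012].

Related lower bounds concern the detection of correlations [Dagan and Shamir, 2018] and of Gaussian means [Szabó et al., 2023] under communication constraints.

## 3 Preliminaries

Machine $t\in[m]$ observes
$$y_t=X_t\beta_t+\epsilon_t,\qquad X_t\in\mathbb R^{n\times p},\qquad \epsilon_t\sim N(0,\sigma^2I).$$
Tasks are independent, and the noise is independent of the design. The rows of $X_t$ are i.i.d. and centered, with subgaussian norm at most $\sigma_X$. Their covariance $\Sigma_t$ is unknown and has eigenvalues in $[\lambda_{\min},\lambda_{\max}]$. These are the design assumptions of DSML. As there, tuning may depend on $s$, $\sigma$ and the three design constants.

Let $B=(\beta_1,\dots,\beta_m)$ have rows $B_j$, and let $S=\{j:B_j\ne0\}$ satisfy $|S|\le s\le p$. Put
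$$\tau=\min_{j\in S}\frac{\|B_j\|_2}{\sqrt m},\qquad \Delta=\sqrt{mL}+L,\qquad \tau_c^2=\frac{\sigma^2\Delta}{mn}.$$
We assume $p\ge3$ and $m\le p$; the DSML guarantee is void for larger $m$. For a matrix $H$, let $|H|_\infty$ be its largest absolute entry. Let $\|H\|_{(s)}$ be the largest operator norm of a submatrix with at most $3s$ rows and $3s$ columns. Unless stated otherwise, $c$ and $C$ depend only on the design constants.

In a *one-round protocol with budget $k$*, each worker sends at most $kp$ bits, computed from its own data and shared randomness. The master then outputs $\hat S$. Computation is unrestricted.

Let $\tau_*(k)$ be the infimum of the levels $\tau_0$ for which some such protocol has $P(\hat S\ne S)\le1/5$ on every instance with $\tau\ge\tau_0$ and Gaussian designs with eigenvalues in $[1/2,2]$. Requiring all tasks to have exactly the same support does not change $\tau_*$, since zeros within nonzero rows can be perturbed by arbitrarily small amounts.

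## 4 Methodology

Algorithm 1 outlines the procedure. Its parameters are a depth $d\ge0$, a sketch size $r\ge1$ and a threshold $\Lambda$. It makes $J=\lceil\log_2(ms)\rceil+1$ passes, all at the master.

> **Algorithm 1: Sketched DSML.**
>
> **Workers.** Each worker splits its data into folds $0,1,2$ of size $n'=\lfloor n/3\rfloor$.
> 1. On fold 0, compute a sparse pilot estimate $\hat\beta_t$.
> 2. On each of folds 1 and 2, compute $M$ from (2), then the vector $g$ and $dJ$ independent sketches from (4).
> 3. Send the pilot, the two vectors and the sketches.
> 4. On receiving $\hat S$, compute the least squares fit $\tilde\beta_t$ on $\hat S$.
>
> **Master.** Start from $T=\emptyset$. Apply (5) and (6) $J$ times, using fresh sketches each time. Broadcast the last set as $\hat S$.

The pilot consists of the $s$ largest entries of the lasso with penalty $C\sigma\sqrt{L/n}$.

Let $(X,y)$ denote fold 1 or 2 of a task, let $\hat\Sigma=X^\top X/n'$, and set $\mu=C\sqrt{L/n}$. The worker finds $M$ and a symmetric $H$ such that
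$$|M\hat\Sigma-I|_\infty\le\mu,\quad |H|_\infty\le\mu,\quad M\hat\Sigma M^\top\preceq\frac2{\lambda_{\min}}I+H,\quad \|M\|_{\rm op}\le\frac2{\lambda_{\min}}. \tag{2}$$
This is a semidefinite variant of the program of Javanmard and Montanari [2014]. In the *exhaustive version* we add the convex constraints
$$\|M\hat\Sigma-I\|_{(s)}\le\sqrt s\,\mu,\qquad \|H\|_{(s)}\le\sqrt s\,\mu, \tag{3}$$
which can be checked in time $p^{O(s)}$. Set $\rho=3s\mu$ in the polynomial-time version and $\rho=\sqrt s\,\mu$ in the exhaustive one. In both cases $E=M\hat\Sigma-I$ satisfies $\|E\|_{(s)}\le\rho$.

The worker then forms
$$g=\frac{MX^\top(y-X\hat\beta_t)}{n'},\qquad V=\frac{ZX}{\sqrt{n'\lceil rL\rceil}}, \tag{4}$$
where $Z$ is a standard Gaussian $\lceil rL\rceil\times n'$ matrix. A sketch is the pair $(V,VM^\top)$. It gives the unbiased estimate $\hat E=MV^\top V-I$ of $E$.

The debiased lasso $\hat\beta_t+g$ has bias $E(\beta_t-\hat\beta_t)$. A worker does not know where $\beta_t-\hat\beta_t$ is supported, but the master can learn this from all the tasks together. Given its current set $T$, let $P$ project onto the coordinates $U_t=T\cup\operatorname{supp}(\hat\beta_t)$. For each task and each fold $f\in\{1,2\}$, the master computes
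$$z^0=g,\qquad z^i=g-\hat E_iPz^{i-1}\quad(1\le i\le d),\qquad \check\beta^f_t=\hat\beta_t+z^d. \tag{5}$$
It then replaces $T$ by
$$T^+\in\arg\max_{|T'|\le s}\sum_{j\in T'}\Big(Q_j-\frac{\Lambda^2}2\Big),\qquad Q_j=\sum_{t=1}^m\check\beta^1_{tj}\check\beta^2_{tj}. \tag{6}$$
This maximization only requires sorting.

## 5 Theoretical Analysis

We first state the guarantee for Algorithm 1. All proofs are in the appendix.

**Theorem 1.** *Let $n\ge CsL$, and suppose that either $d=0$ or $\rho\le c$. If*
$$\tau^2\ \ge\ C\tau_c^2\max\Big\{1,\frac{Cs}r\Big\}^d+C\sigma^2\Big(\frac{sL}n\Big)^2\rho^{2d}\ =:\ \frac{\Lambda^2}m, \tag{7}$$
*then Algorithm 1 returns $\hat S=S$ with probability at least $1-1/p$. The constants do not depend on $d$ or $r$.*

We compare three choices of the parameters with DSML.

- **Depth zero.** The method runs in polynomial time, sends $O(p)$ numbers, and needs no extra assumption. For $m\ge L$, the leading term of $\tau^2$ is smaller than that of DSML by a factor of order $\sqrt{m/L}$. The requirement is of order $\tau_c^2$ when $m\lesssim n^2/(s^4L^3)$.
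- **Fixed depth and $r=1$.** Messages contain $O(pL^2)$ numbers, and the bias term shrinks by $\rho^{2d}$. The polynomial-time version needs $n\gtrsim s^2L$. This is also the only regime in which the DSML bound is below the single-task level $\sigma^2L/n$.
- **$r=Cs$ and $d=\lceil CL\rceil$.** The requirement is $\tau\ge C\tau_c$ for every $m\le p$, with $O(spL^3)$ numbers per worker.

Exact recovery gives the errors in Table 2.

**Corollary 2.** *Under the conditions of Theorem 1, with probability at least $1-2/p$,*
$$\frac1{nm}\sum_t\|X_t(\tilde\beta_t-\beta_t)\|_2^2\le\frac{C\sigma^2}n\Big(s+\frac Lm\Big),\qquad \frac1{\sqrt m}\sum_j\|\tilde B_j-B_j\|_2\le C\sigma\sqrt{\frac sn\Big(s+\frac Lm\Big)}.$$

The next theorem shows that the growth of the first term in (7) reflects a limit on every protocol.

**Theorem 3.** *(a) If $n\ge L$, then $\tau_*(k)\ge c\tau_c$ for every $k$.*

*(b) For all integers $d,A\ge1$ and every $\varepsilon\in(0,1)$, there is $C=C(d,A,\varepsilon)$ with the following property. If $n\ge C$, $p\ge n^C$, $2\le m\le n^A$, $2d+1\le s\le n$ and $1\le k\le n$, then*
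$$\tau_*^2(k)\ge\sigma^2n^{-\varepsilon}\min\left\{\Big(\frac sn\Big)^{d+1},\ \frac{(s/k)^d}{n\sqrt m},\ \frac s{nk^d}\right\}.$$

For $d=1$, the minimum equals the centralized order $1/(n\sqrt m)$ multiplied by $\min\{s^2\sqrt m/n,\ s/k\}$. So, up to factors $n^{O(\varepsilon)}$, one round can match pooled data only if $m\le n^2/s^4$ or $k\ge s$. These are the two cases in which Theorem 1 does so.

For short messages, using all depths gives (1).

**Corollary 4.** *For every integer $A\ge1$ and $\varepsilon\in(0,1)$ there is $C_0$ such that the following holds for each fixed $C_1>C_0$ and all large $n$. If $n^{C_0}\le p\le n^{C_1}$, $2\le m\le n^A$ and $L^4\le k\le\min\{s,n/s\}$, then*
$$n^{-\varepsilon}\mathcal R\le\frac{\tau_*^2(k)}{\sigma^2}\le n^{\varepsilon}\mathcal R,\qquad \mathcal R=\max_{d\ge0}\min\left\{\Big(\frac sn\Big)^{d+1},\frac{(s/k)^d}{n\sqrt m}\right\}.$$

For example, take $s=n^{1/3}$, $m=n^2$, $k=L^4$ and $\sigma=1$, and ignore logarithms. The DSML guarantee requires $\tau^2\ge n^{-1}$. Depth zero requires $n^{-4/3}$, and depth one requires $n^{-5/3}$, both in polynomial time. No protocol with this budget improves the exponent $5/3$, although pooled data allow $n^{-2}$.

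## 6 Discussion

The DSML bias term is unavoidable for a range of $m$, and it can be reduced step by step as $m$ grows beyond that range. Messages of about $sp$ numbers remove it altogether.

The lower bound loses a factor $n^\varepsilon$, needs $p$ to exceed a large power of $n$, and uses covariances that vary between tasks. The bounds need not match when $n/s<k<s$. The upper bound in Corollary 4 uses the exhaustive constraints (3), and we do not know whether the whole staircase can be reached in polynomial time. We have not treated local sample sizes below $sL$, and we report no experiments.

# Appendix

## A Proof of Theorem 1

Put $\theta=\sqrt{sL/n}$. We omit task and fold indices where possible. With $\delta=\beta-\hat\beta$ and $\xi=MX^\top\epsilon/n'$, we have $g=(I+E)\delta+\xi$.

By Lemma 9, outside an event of probability $p^{-3}$, the following hold for all tasks and folds:

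- The program is feasible, with $M=\Sigma^{-1}$ and $H=\Sigma^{-1}(\hat\Sigma-\Sigma)\Sigma^{-1}$.
- $\|\hat\Sigma\|_{(s)}\le C$.
- $\|\delta\|_2\le C\sigma\theta$, since keeping the $s$ largest entries at most doubles the lasso error.

Condition on fold 0 and on all designs, within this event. The vectors $\xi$ are then independent centered Gaussians with covariance $\sigma^2M\hat\Sigma M^\top/n'$. Outside a further event of probability $p^{-3}$, they all satisfy $\|\xi\|_\infty\le C\sigma\sqrt{L/n}$.

We first treat $d\ge1$ and $\rho\le c\le1/4$. In this case $\|M\hat\Sigma M^\top\|_{(s)}\le C$, and $\|Pg\|_2\le C\sigma\theta$ for every $T$ with $|T|\le s$.

**The recursion without sketching.** Let $\bar z^d=\mathcal Ng$, where $\mathcal N=\sum_{i=0}^d(-EP)^i$. Since $(I+E)\delta=(I+EP)\delta+E\beta_{U^c}$,
$$\hat\beta+\bar z^d=\big[\beta-(-EP)^{d+1}\delta+\mathcal NE\beta_{U^c}\big]+\mathcal N\xi .$$
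For fold $f$, collect the bracketed vectors in a $p\times m$ matrix $A^f$, and the vectors $\mathcal N\xi$ in $G^f$.

We have $\|(EP)^{d+1}\delta\|_\infty\le\mu\sqrt{2s}\,\rho^d\|\delta\|_2\le C\sigma\theta^2\rho^d$. If $u$ is a unit vector supported on a set $I$ with $|I|\le s$, then $\mathcal N^\top u$ is $3s$-sparse and has norm at most 2. Hence the submatrix $G^f_I$, viewed as a vector, has covariance at most $C\sigma^2/n$ times the identity. Also, in Frobenius norm,
$$\|A^f_I-B_I\|^2\le C|I|m\sigma^2\theta^4\rho^{2d}+C\rho^2\Omega,\qquad \Omega:=\sum_t\|\beta_{t,U_t^c}\|_2^2. \tag{8}$$
Note that $\Omega\le\min\{\|B_{S\setminus T}\|^2,\ Cm\sigma^2\theta^2\}$.

**The sketching error.** Condition on all data and all earlier passes, so that $T$ is fixed. The error
$$\eta:=z^d-\bar z^d=-\sum_{i=1}^d(-EP)^{d-i}(\hat E_i-E)Pz^{i-1}$$
is centered and independent across tasks and folds.

Let $q_0=2\lceil10L\rceil$. For fixed $3s$-sparse $u$ and $x$, the variable $u^\top(\hat E_i-E)x$ is an average of $\lceil rL\rceil$ independent centered products of Gaussians. The two factors have variances at most $C\|u\|_2^2$ and $C\|x\|_2^2$. By Lemma 10,
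$$\|u^\top(\hat E_i-E)x\|_{L^q}\le C\sqrt{q/(rL)}\,\|u\|_2\|x\|_2\qquad(2\le q\le q_0). \tag{9}$$

Let $N_i$ be the $L^{q_0}$ norm of $\|Pz^i\|_2$. Applying (9) to the at most $2s$ coordinates in $U$, and using Minkowski's inequality, gives
$$N_i\le N_0+(\rho+C\sqrt{s/r})N_{i-1}.$$
With $\Psi=\max\{1,4C\sqrt{s/r}\}$, induction gives $N_i\le2N_0\Psi^i$.

Row $j$ of $(-EP)^{d-i}$ is $2s$-sparse and has norm at most $\rho^{d-i}$. Using (9) again,
$$\|\eta_j\|_{L^q}\le C\sqrt{q/(rL)}\,\sigma\theta\,\Psi^{d-1}\le\sqrt{qv},\qquad v:=C\sigma^2\Psi^{2d}/n .$$
Write $\eta^f_j\in\mathbb R^m$ for the errors in row $j$ and fold $f$. Lemma 10, Markov's inequality and a union bound show that, outside probability $p^{-3}$, in every pass and for all $j$ and $f$,
$$|\langle A^f_j+G^f_j,\eta^{3-f}_j\rangle|\le C\sqrt{vL}\,\|A^f_j+G^f_j\|,\qquad|\langle\eta^1_j,\eta^2_j\rangle|\le Cv\Delta. \tag{10}$$

**A bound uniform in $T$.** For deterministic $I\neq\emptyset$ and $T$ of size at most $s$, let $N=|I|+|T\triangle S|$. At most $(2p)^N$ pairs have a given $N$. The matrices $G^1$ and $G^2$ are independent. Gaussian and chi-square tail bounds therefore give, outside probability $p^{-3}$ and for all pairs at once,
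$$|\langle A^f_I,G^{3-f}_I\rangle|\le C\sqrt{vNL}\,\|A^f_I\|,\qquad |\langle G^1_I,G^2_I\rangle|\le C\sqrt{vNL}\,\|G^1_I\|,\qquad \|G^f_I\|^2\le CvN(m+L).$$
Sum (10) over $j\in I$ and use the Cauchy–Schwarz inequality. In every pass we obtain
$$\Big|\sum_{j\in I}Q_j-\langle A^1_I,A^2_I\rangle\Big|\le C\sqrt{vNL}\,(\|A^1_I\|+\|A^2_I\|)+CvN\Delta .$$
By (8) and Young's inequality,
$$\Big|\sum_{j\in I}Q_j-\|B_I\|^2\Big|\le\frac{\|B_I\|^2}{40}+CN(v\Delta+m\sigma^2\theta^4\rho^{2d})+C\rho^2\Omega\le\frac{\|B_I\|^2+N\Lambda^2+\Omega}{40}, \tag{11}$$
provided the constant in (7) is large and $c$ is small. Below we use (11) only with 20 in place of 40.

**Contraction.** Define $\Phi(T)=\|B_{S\setminus T}\|^2+\Lambda^2|T\setminus S|$. Let $I_1=S\setminus T^+$ and $I_2=T^+\setminus S$. Since $S$ is feasible in (6),
$$\sum_{j\in I_1}(Q_j-\Lambda^2/2)\le\sum_{j\in I_2}(Q_j-\Lambda^2/2).$$
Apply (11) to both sets, and recall that $\|B_j\|\ge\Lambda$ on $S$. This yields
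$$\tfrac12\Phi(T^+)\le\|B_{I_1}\|^2-\tfrac12\Lambda^2|I_1|+\tfrac12\Lambda^2|I_2|\le\tfrac1{10}\big(\Phi(T^+)+\Omega+\Lambda^2|T\triangle S|\big).$$
Therefore
$$\Phi(T^+)\le\tfrac14(\Omega+\Lambda^2|T\triangle S|)\le\tfrac12\Phi(T).$$
Since $\Omega\le Cm\sigma^2\theta^2\le ms\Lambda^2$, the first pass ends with $\Phi\le ms\Lambda^2/2$. After $J$ passes, $\Phi<\Lambda^2$, which forces $T=S$.

**Depth zero.** Now $\check\beta=\beta+E\delta+\xi$ does not depend on $T$. For any value of $\rho$, (2) gives $\|E\delta\|_\infty\le C\sigma\theta^2$ and $\operatorname{Var}(\xi_j)\le C\sigma^2/n$. The derivation of (11) then applies to $I=\{j\}$ with $N=1$ and $\Omega=0$. It shows that $Q_j>\Lambda^2/2$ on $S$ and $Q_j<\Lambda^2/2$ off $S$.

The total failure probability is at most $4p^{-3}\le1/p$. ∎

## B Proof of Theorem 3

By scaling, take $\sigma=1$.

### B.1 Part (a)

This is the standard chi-square argument. Let $\Sigma_t=I$ and $S=\{j\}$, and let the $\beta_{tj}$ be independent and uniform on $\{\pm\tau\}$, with $\tau=c\tau_c$. Let $Q$ be the law with the same marginals under which responses and designs are independent.

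With $x=\tau^2/(1+\tau^2)$, the likelihood ratio has second moment
$$\Big[\tfrac12(1-x)^{-n}+\tfrac12(1+x)^{-n}\Big]^m\le\exp\big(Cm\min\{nx,n^2x^2\}\big)\le\sqrt p$$
for small $c$. By the Cauchy–Schwarz inequality, the success probability averaged over $j$ is at most
$$\frac1p\sum_j p^{1/4}Q(\hat S=\{j\})^{1/2}\le p^{-1/4}<\frac45. \qquad ∎$$

### B.2 The hard instance for part (b)

From now on, constants depend on $(d,A,\varepsilon)$, and $n$ is large. Let $\gamma=N(0,I_n)$, and let $|\cdot|$ be the Euclidean norm. For a polynomial, $\|\cdot\|$ denotes the standard Gaussian $L^2$ norm. Set
$$h=\Big\lfloor\frac{s-1}{2d}\Big\rfloor,\qquad \kappa=n^{-\varepsilon/(3d+3)},\qquad \eta=n^{-A-1},$$
$$\alpha_0^2=\frac{\kappa^2}n,\qquad \alpha^2=\kappa^3\min\Big\{\frac1n,\frac1{hk},\frac{(h\sqrt m)^{-1/d}}k\Big\},\qquad \iota=\frac{\alpha^2k}\kappa .$$
These choices give
$$n\alpha^2\le\kappa^3,\qquad h\iota\le\kappa^2,\qquad h\iota^d\le\kappa^2/\sqrt m. \tag{12}$$

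Choose a uniformly random tuple $\omega$ of $2dh+1$ distinct column positions, common to all tasks. It specifies one *target* column and two *chains*, each with $d$ layers of $h$ columns. All other columns are independent with law $\gamma$.

In one task, draw the target column $x_0$ and a vector $y_0$ independently from $\gamma$. Put $a_0=\alpha_0y_0$, and let the response be $y=(1+2h\alpha_0^2)^{1/2}y_0$. Given signs $\varsigma_1,\varsigma_2$, chain $c\in\{1,2\}$ starts from $\zeta_0=\varsigma_cx_0$. Its columns in layer $i$ are
$$x=v(z+\alpha\zeta_{i-1})\quad(i<d),\qquad x=z+\alpha\zeta_{d-1}+a_0\quad(i=d).$$
Each column has its own independent $z\sim\gamma$ and uniform sign $v$. We set $\zeta_i=h^{-1/2}\sum z$, summing over layer $i$.

Given all signs, the rows of the design are i.i.d. Gaussian. Each row is the image of a standard Gaussian vector under a map within $\sqrt{2h}(\alpha+\alpha_0)=o(1)$, in operator norm, of a signed coordinate projection. The covariance therefore has eigenvalues in $[1/2,2]$.

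Completing the square in $y_0$ shows that $y$ given $X$ is Gaussian with identity covariance and mean
$$\frac{\alpha_0\sqrt h}{\sqrt{1+2h\alpha_0^2}}\sum_{\text{chains}}\Big(h^{-1/2}\sum_{\text{layer }d}x-\alpha\sqrt h\,\zeta_{d-1}\Big).$$
Here $\zeta_i=h^{-1/2}\sum_{\text{layer }i}vx-\alpha\sqrt h\,\zeta_{i-1}$ is linear in the planted columns. So this is an instance of our model, with support in $\omega$ and target coefficient
$$\frac{\alpha_0\sqrt h\,(-\alpha\sqrt h)^d}{\sqrt{1+2h\alpha_0^2}}\,(\varsigma_1+\varsigma_2). \tag{13}$$

Fix the protocol's randomness, and let $Y$ be one worker's message. Let $P_+$ be the law of $(Y,\omega)$ when $\varsigma_1$ is uniform and $\varsigma_2=\varsigma_1$. Define $P_-$ in the same way with $\varsigma_2=-\varsigma_1$. Let $P_0$ be the law when $\alpha$ is replaced by zero. The target coefficient vanishes under $P_-$ and $P_0$. Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

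**Proposition 5.** $H^2\big(\frac{P_0+P_+}2,\frac{P_0+P_-}2\big)\le C(h^2\iota^{2d}+\eta)$.

*Proof of part (b) from Proposition 5.* Give task 1 identity covariance, coefficient $\sqrt m$ on every chain column, and coefficient zero elsewhere. Under hypothesis $\pm$, each other task independently follows construction $0$ or construction $\pm$, with equal probability.

Given $\omega$, the messages are independent, and $\omega$ has the same law under both hypotheses. By subadditivity of $H^2$ and (12), the two laws of all messages together with $\omega$ have squared Hellinger distance at most $C(\kappa^4+1/n)=o(1)$.

Let $\tau_0^2=\frac12h\alpha_0^2(h\alpha^2)^d$. Under hypothesis $-$, the target is not in $S$, and $\tau\ge\tau_0$. Under hypothesis $+$, with probability at least $1/2$, at least $m/4$ tasks follow construction $+$. In that event the target is in $S$, and $\tau\ge\tau_0$ by (13).

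A protocol with error at most $1/5$ would thus select the target with probability at most $1/5$ under one hypothesis and at least $2/5$ under the other. This is impossible for large $n$, so $\tau_*\ge\tau_0$. Finally, $\tau_0^2$ is at least $c\kappa^{3d+2}\ge n^{-\varepsilon}$ times the minimum in the theorem. ∎

To prove Proposition 5, we bound the information carried by one column. We then reduce a general message to independent columns, and propagate the bound along a chain.

### B.3 One column

A *source* is a law $\nu$ of a pair $(l,u)\in[p]\times\mathbb R^n$, where we call $l$ the label. It is *$K$-regular* if:

- **(R1)** $|E_\nu\psi(u)-E_\gamma\psi|\le n^{-K}\|\psi\|$ for every polynomial $\psi$ of degree at most $K$.
- **(R2)** $E_\nu\big\|E_\nu[uu^\top\mid l]\big\|_{\rm op}\le200k$.

By (R1) and Lemma 11, nonnegative polynomials of degree at most $K$ satisfy
$$E_\nu\psi\le CE_\gamma\psi. \tag{14}$$
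The source is *symmetric* if $(l,-u)$ also has law $\nu$. Multiplying $u$ by an independent uniform sign gives a symmetric source $\nu^{\rm sym}$, and preserves regularity.

Let $\ell(u,a)=\exp(\langle u,a\rangle-|a|^2/2)$, and let $w(u,a)$ be $\ell(u,a)$ clipped to $[1/2,2]$. Define $\nu[a]$ as the law of $(l,u-a)$ when $(l,u)$ is drawn from $\nu$ reweighted by $w(u,a)$.

Let $w_R(u,a)$ be the degree-$R$ Taylor polynomial of $\ell$ in $a$. It is also the projection of $\ell(\cdot,a)$ in $L^2(\gamma)$ onto polynomials of degree at most $R$. Define
$$T_a\phi(l)=\frac{E_\nu[w(u,a)\phi(u-a)\mid l]}{E_\nu w(u,a)},$$
$$D_a\phi(l)=E_\nu[w_R(u,a)\phi(u-a)\mid l]-E_\nu[w_R(u,a)\phi(u-a)].$$
Thus $D_a\phi$ is a polynomial in $a$ and has mean zero over the label. Write $\|\cdot\|_\nu$ for the $L^2$ norm over the label, or over several independent labels.

**Lemma 6.** *Fix $R\ge2$. Let $\nu$ be $K$-regular for a sufficiently large constant $K$, and let $\deg\phi\le R$.*

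1. *If $|a|^2\le\kappa$, then $\|T_a\phi-E_\gamma\phi-D_a\phi\|_\nu\le C\kappa^{R/2}\|\phi\|$.*
2. *For all $a$, $\|D_a\phi\|_\nu^2\le C(1+|a|^2)^{2R}\|\phi\|^2$.*
3. *Let $a=\alpha\zeta$ with $\zeta\sim\gamma$. If $\phi$ is constant, or if $\phi$ is odd and $\nu$ is symmetric, then $E_\zeta\|D_a\phi\|_\nu^2\le C\iota\|\phi\|^2$.*

*Proof.* Part 2 follows from Jensen's inequality, (14) and Lemma 11.

For part 1, put $\varrho=|a|+|\langle u,a\rangle|$. Cauchy's estimate for $t\mapsto\ell(u,ta)$ on $|t|=1/\varrho$ bounds the degree-$i$ Taylor term by $e^{3/2}\varrho^i$. If $\varrho\le1/2$, then $w=\ell$, and we sum the tail of the series. Otherwise $w$ and $w_R$ are both $O(\varrho^{R+1})$. In either case
$$(w-w_R)^2\le C(|a|^2+\langle u,a\rangle^2)^{R+1}.$$
By (14) and Lemma 11, $E_\nu[(w-w_R)^2\phi(u-a)^2]\le C\kappa^{R+1}\|\phi\|^2$.

The projection property gives $E_\gamma[w_R\phi(u-a)]=E_\gamma\phi$. By (R1), the same holds under $\nu$ up to $Cn^{-K}\|\phi\|$. Taking $\phi=1$ shows that $E_\nu w=1+O(\kappa^{R/2})$. Part 1 follows.

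For part 3, we first show that polynomials $\psi$ of degree at most $2R$ satisfy
$$E_\nu\big|E_\nu[u\psi(u)\mid l]\big|^2\le C(k/\kappa)\|\psi\|^2. \tag{15}$$
Take $\|\psi\|=1$. By the Cauchy–Schwarz inequality in each direction,
$$\big|E_\nu[u\psi 1\{\psi^2\le1/\kappa\}\mid l]\big|^2\le\kappa^{-1}\big\|E_\nu[uu^\top\mid l]\big\|_{\rm op},$$
and (R2) bounds the mean of the right side. The remaining part contributes at most $\kappa^iE_\nu[|u|^2\psi^{2i+2}]\le Cn\kappa^i\le C$ for a large constant $i$. This proves (15).

Since $\nabla_a\ell=(u-a)\ell$,
$$\nabla_a\{w_R\,\phi(u-a)\}=u\,w_{R-1}\phi(u-a)-a\,w_{R-2}\phi(u-a)-w_R\nabla\phi(u-a).$$
Use (15) for the first term, and (14) with Lemma 11 for the other two. This gives
$$E_\nu|\nabla_aD_a\phi|^2\le C(1+|a|^2)^{2R}(k/\kappa)\|\phi\|^2.$$
The Gaussian Poincaré inequality in $\zeta$, with $n\alpha^2\le1$, now yields
$$E_\zeta\|D_a\phi-E_\zeta D_a\phi\|_\nu^2\le C\iota\|\phi\|^2.$$

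It remains to bound $E_\zeta D_a\phi$. If $\phi$ is odd and $\nu$ is symmetric, then $D_a\phi$ is odd in $a$, so this mean is zero. If $\phi=1$, note that $E_\zeta w_R$ is a projection of the density of $N(0,(1+\alpha^2)I)$ with respect to $\gamma$. Hence
$$\|E_\zeta D_a1\|_\nu^2\le C\|E_\zeta w_R-1\|^2\le C\big((1-\alpha^4)^{-n/2}-1\big)\le Cn\alpha^4\le C\iota. \qquad ∎$$

### B.4 Reduction of an arbitrary message

We have $|a_0|^2\le\kappa$ except with probability at most $\eta$. Condition on such a $y_0$. The message $Y$ is then a function of $X$ with at most $e^{kp}$ values.

Given a source $\nu$, define the following *sampler*.

1. Draw the target label and $x_0$ from $\nu$, and start chain $c$ at $\zeta_0=\varsigma_cx_0$.
2. In layer $i$, draw $h$ independent pairs $(l,z)$ from $\nu_i[\alpha\zeta_{i-1}]$, and put $\zeta_i=h^{-1/2}\sum z$. Here $\nu_i=\nu^{\rm sym}$ for $i<d$, and $\nu_d=\nu[a_0]$.
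3. Output all the labels as $\omega$.

The sampler has versions $+$, $-$ and $0$, as in B.2.

**Lemma 7.** *Fix $K$, and let $p\ge n^C$ with $C$ large enough. There is a random variable $W$ that determines a message $Y$ and a source $\nu_W$, with two properties.*

1. *Drawing $W$ and then running version $+$, $-$ or $0$ of the sampler on $\nu_W$ gives a law of $(Y,\omega)$ within $C\eta$ of $P_+$, $P_-$ or $P_0$, respectively, in total variation.*
2. *With probability at least $1-C\eta$, both $\nu_W$ and $\nu_W[a_0]$ are $K$-regular.*

*Proof.* **Planting by resampling.** Let $X$ have i.i.d. columns $x_l\sim\gamma$, and run the sampler on $\nu_X=p^{-1}\sum_l\delta_{(l,x_l)}$. We compare the resulting law of $(X,\omega,\text{signs})$ with the true law. Take densities with respect to Gaussian $X$, i.i.d. uniform labels, and the prior on the signs.

On distinct labels, the true density is $1+O(n^2/p)$ times a product over the chain columns. The factors are $\ell(vx,a)$ in inner layers and $\ell(x,a_0)\ell(x-a_0,a)$ in last layers, where $a=\alpha\zeta_{i-1}$. The sampler has the same factors with $w$ in place of $\ell$. Each is divided by its average $Z$ over all columns, and also over $v$ in inner layers.

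Under the true law, each $z$ is independent of the corresponding $a$. So, outside probability $Cne^{-c/\kappa}$, every $a$ has $|a|^2\le\kappa$ and no planted factor is clipped. The unplanted columns are independent of every $a$. Hoeffding's inequality therefore gives
$$Z\le1+Ce^{-c/\kappa}+4n/p+p^{-1/3}$$
for all normalizers, outside probability $\eta$. Thus, with true probability $1-C\eta$, the sampler's density is at least $1-C\eta$ times the true density. The total variation distance is at most $C\eta$.

All weights lie in $[1/4,4]$. By rejection sampling, the sampler on any source can therefore be run from $N=n^2$ i.i.d. draws of that source, with failure probability at most $n(15/16)^n$. It remains to replace $N$ draws from $\nu_X$ by $N$ draws from $\nu_W$.

**Pinning.** Keep $X$ i.i.d. Gaussian. Let $\pi$ be an independent uniform permutation of $[p]$, and define the mutual informations
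$$I_t=I\big(x_{\pi(t+1)};Y\mid\pi,x_{\pi(1)},\dots,x_{\pi(t)}\big).$$
Independence of the columns makes $I_t$ nondecreasing, and the chain rule gives $\sum_tI_t\le kp$. Hence $I_t\le2k$ for $t\le p/2$. By the pigeonhole principle, some $t\le\sqrt p$ has $I_{t+N}-I_t\le2kN/\sqrt p$.

Let $V=\{\pi(1),\dots,\pi(t)\}$ and $W=(Y,V,x_V)$. Under $\nu_W$, let $l$ be uniform outside $V$, and let $u$ have the conditional law of $x_l$ given $W$.

Given $W$ and $\pi$, compare the joint law of the next $N$ columns with the product of their marginals. The expected Kullback–Leibler divergence equals
$$\sum_{i<N}(I_{t+i}-I_t)\le2kN^2/\sqrt p .$$
Passing between i.i.d. labels and distinct labels outside $V$ costs at most $CN(t+N)/p$ in total variation. Pinsker's inequality now proves property 1.

**Regularity.** Fix a constant $K'$. There are at most $(n+1)^{K'}$ nonconstant orthonormal Hermite polynomials $\psi$ of degree at most $K'$. By Jensen's inequality, each has $E(E_{\nu_W}\psi)^2\le1/(p-t)$. Markov's inequality gives (R1) at level $K'$ outside probability $\eta$, once $p$ exceeds a large enough power of $n$.

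Outside probability $e^{-kp}$, the observed message has conditional probability at least $e^{-2kp}$ given $(V,x_V)$. Superadditivity of divergence from a product measure then gives $\sum_{l\notin V}\mathrm{KL}_l\le2kp$, where $\mathrm{KL}_l$ is the divergence of the law of $x_l$ given $W$ from $\gamma$. For a unit vector $b$, the variational formula for divergence gives
$$\tfrac14E[\langle x_l,b\rangle^2\mid W]\le\mathrm{KL}_l+\log\sqrt2 .$$
So $\nu_W$ satisfies (R2) with bound $18k$.

For $\nu_W[a_0]$, the normalized weights are at most 4, so (R2) holds with bound $8(18k+1)\le200k$. Finally, average Lemma 6(1) over the label, choosing $R\ge K$ with $C\kappa^{R/2}\le n^{-K}$. This gives (R1) for $\nu_W[a_0]$ at level $K$, provided $K'$ is large enough. ∎

### B.5 One chain

Fix $W$ as in Lemma 7(2). Let $q$ be the law of one chain's labels when $\alpha=0$. It is the product of the label marginals of the sources $\nu_i$.

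Let $F_i(\zeta)$ be the density, with respect to $q$, of the labels in layers $i+1,\dots,d$ given $\zeta_i=\zeta$. Then $F_d=1$ and
$$F_{i-1}(\zeta)=T_a^{\otimes h}\Big[F_i\Big(h^{-1/2}\sum_{j=1}^hz_j\Big)\Big],\qquad a=\alpha\zeta,$$
where $T_a$ is built from $\nu_i$. Superscripts e and o will denote even and odd parts in $\zeta$.

**Lemma 8.** *If $K$ is a large enough constant, there are polynomials $f_i(\zeta)$ and $\mathcal E_i(\zeta)\ge0$ of bounded degree, where the coefficients of $f_i$ depend on the labels, such that*
$$\|F_i(\zeta)-f_i(\zeta)\|_{L^1(q)}\le\mathcal E_i(\zeta)\ \text{ for all }\zeta,\qquad E_\gamma\mathcal E_i\le C\eta,\qquad\|f_i\|_{L^2(\gamma\otimes q)}\le C.$$
*For $i<d$, they also satisfy $\|f_i^{\rm o}\|^2_{L^2(\gamma\otimes q)}\le Ch\iota^{d-i}$.*

*Proof.* Start with $f_d=1$ and $\mathcal E_d=0$. Suppose $f_i$ and $\mathcal E_i$ have degree at most $b$. Choose a constant $R\ge\max\{b,2\}$ with $n^{b+1}\kappa^{R/2}\le\eta$.

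For a polynomial $g$ of degree at most $b$, write the Hoeffding decomposition under $\gamma^{\otimes h}$ as
$$G:=g\Big(h^{-1/2}\sum_jz_j\Big)=\sum_{J\subset[h],\,|J|\le b}G_J,\qquad\sum_J\|G_J\|^2=\|g\|^2.$$
Define a polynomial in $\zeta$ of bounded degree by
$$\mathcal Lg(\zeta)=\sum_J\ \sum_{I\subset[h]\setminus J,\ |I|\le R}(D_a^{\otimes J}G_J)\prod_{j\in I}D_a1(l_j).$$
Set $f_{i-1}=\mathcal Lf_i$, with the later labels held fixed. Put $\lambda(\zeta)=h\|D_a1\|_\nu^2$. By Lemma 6(3) and (12), $E_\gamma\lambda\le Ch\iota\le C\kappa^2$.

**Norm bounds.** Terms with different sets $I\cup J$ are orthogonal over the labels. At most $2^{b+R}$ terms share the same set. Therefore
$$\|\mathcal Lg(\zeta)\|_\nu^2\le C(1+\lambda)^R\sum_J\|D_a^{\otimes J}G_J\|_\nu^2. \tag{16}$$
Lemma 6(2) and Lemma 11 give $E_\gamma\|\mathcal Lg\|_\nu^2\le C\|g\|^2$, which bounds the norm of $f_{i-1}$.

In layer $d$ we have $g=1$. The odd part of $\mathcal L1$ has squared norm at most
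$$E_\gamma\|\mathcal L1-1\|_\nu^2\le\sum_{j=1}^RE_\gamma\lambda^j\le Ch\iota .$$

In a layer $i<d$ the source is symmetric, so $\mathcal L$ preserves parity. Let $g$ be odd. Each Hermite term of $G_J$ is then odd in at least one $z_j$. Grouping terms by the first such $j$ splits $G_J$ into at most $b$ orthogonal pieces.

Each piece has the form $\sum_t\phi_t(z_j)\psi_t(z_{J\setminus j})$, with $\phi_t$ odd and the $\psi_t$ orthonormal. By Lemma 6(2), its image under $D_a^{\otimes J}$ has squared norm at most
$$C(1+|a|^2)^{2Rb}\sum_t\|D_a\phi_t\|_\nu^2.$$
By Lemma 6(3), the last sum is a nonnegative polynomial in $\zeta$ with mean at most $C\iota\|G_J\|^2$. Lemma 11 and (16) now give
$$E_\gamma\|\mathcal Lg\|_\nu^2\le C\iota\|g\|^2\qquad(g\text{ odd}).$$
So each inner layer multiplies the squared norm of the odd part by at most $C\iota$.

**Approximation.** Let $\chi(\zeta)=(|a|^2+\lambda)/\kappa$, a nonnegative polynomial with $E_\gamma\chi\le C\kappa$. Suppose first that $\chi(\zeta)\le1$. We have
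$$T_a^{\otimes h}G_J=(T_a^{\otimes J}G_J)\prod_{j\notin J}T_a1(l_j).$$
Replace $T_a$ by $D_a$ in the coordinates of $J$, where $G_J$ has Gaussian mean zero. Replace each remaining $T_a1$ by $1+D_a1$. The functions $T_a1$ and $1+D_a1$ both have norm at most $1+1/h$. By Lemma 6(1), the $h$ replacements cost at most $Ch\kappa^{R/2}\|g\|$ in $\|\cdot\|_\nu$.

Now expand the product and drop the sets with $|I|>R$. This costs at most $C(\sum_{j>R}\lambda^j)^{1/2}\|g\|\le C\kappa^{R/2}\|g\|$. There are at most $(h+1)^b$ sets $J$, so
$$\|T_a^{\otimes h}G-\mathcal Lg(\zeta)\|_\nu\le C\eta\|g\|. \tag{17}$$

Apply (17) to $g=f_i$ and to $g=\mathcal E_i$. The operator $T_a$ is positive, and the mean of $\mathcal L\mathcal E_i$ over the labels is exactly $E_\gamma\mathcal E_i$. Hence
$$\|F_{i-1}(\zeta)-f_{i-1}(\zeta)\|_{L^1(q)}\le E_\gamma\mathcal E_i+C\eta\|\mathcal E_i\|+C\eta\le C\eta .$$

If $\chi(\zeta)>1$, the left side is at most $2+\|f_{i-1}(\zeta)\|^2_{L^2(q)}$, because $F_{i-1}(\zeta)$ is a density. We may therefore take
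$$\mathcal E_{i-1}=C\eta+\big(2+\|f_{i-1}(\zeta)\|_{L^2(q)}^2\big)\chi^R .$$
By Lemma 11, its Gaussian mean is at most $C\eta+C\kappa^R\le C\eta$.

There are $d$ steps, so all degrees are bounded in terms of $(d,A,\varepsilon)$. We choose $K$ after these degrees, and then the exponent in Lemma 7. ∎

### B.6 Proof of Proposition 5

Work with the sampler, and reveal $y_0$, $W$ and $x_0$. This can only increase the Hellinger distance. Write $F=F_0(x_0)$ and $f=f_0(x_0)$. Relative to version $0$, version $\pm$ has density
$$F^{\rm e}\otimes F^{\rm e}\pm F^{\rm o}\otimes F^{\rm o}.$$
The two mixtures therefore have densities at least $1/2$, and these densities differ by $x=F^{\rm o}\otimes F^{\rm o}$. The Hellinger integrand is at most $\min\{|x|,x^2\}$.

For any real $x'$, we have $\min\{|x|,x^2\}\le4x'^2+2|x-x'|$; consider whether or not $|x'|\ge|x|/2$. Take $x'=f^{\rm o}\otimes f^{\rm o}$. Since $\|F^{\rm o}\|_{L^1(q)}\le1$, the squared distance is at most
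$$4E_{\nu_W}\|f_0^{\rm o}(u)\|_{L^2(q)}^4+2E_{\nu_W}\big[\mathcal E_0^{\rm e}(u)(2+\mathcal E_0^{\rm e}(u))\big]\le C(h^2\iota^{2d}+\eta),$$
by (14) and Lemmas 8 and 11.

The exceptional values of $y_0$ and $W$ add at most $C\eta$. Lemma 7(1), the triangle inequality for $H$, and $H^2\le2\,\mathrm{TV}$ transfer the bound to the true laws. ∎

## C Proofs of Corollaries 2 and 4

**Corollary 2.** On the event $\hat S=S$, the estimator is least squares on $S$. For that estimator, $\sum_t\|X_t(\tilde\beta_t-\beta_t)\|_2^2/\sigma^2$ is chi-square with at most $ms$ degrees of freedom, given the designs. It is at most $C(ms+L)$ outside probability $p^{-3}$, which gives the first bound. The second follows from the sparse eigenvalue bound implied by Lemma 9 and the Cauchy–Schwarz inequality over $S$. ∎

**Corollary 4.** Take $\sigma=1$. The sequence $a_d=(s/n)^{d+1}$ decreases, and $b_d=(s/k)^d/(n\sqrt m)$ does not decrease. Let $d_0$ be the last index with $a_d\ge b_d$. Since $a_d/b_d=s\sqrt m(k/n)^d$ and $k\le\sqrt n$, we have $0\le d_0\le A+2$. Moreover,
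$$\mathcal R=\max\{b_{d_0},a_{d_0+1}\}.$$

For the lower bound, apply Theorem 3 at depths $d_0$ and $d_0+1$, using part (a) for depth zero. The third term in part (b) is at least $a_d$, because $k\le n/s$.

For the upper bound, use the exhaustive version with $d=d_0$ and $r=k/L^4$. Since $n\ge sL^4$, Theorem 1 applies. It gives $\Lambda^2/m\le L^{O(1)}(b_{d_0}+a_{d_0+1})\le n^\varepsilon\mathcal R$.

It remains to count bits. Each worker sends the support of $\hat\beta_t$ exactly. After computing $g$, it clips the entries of $\hat\beta_t$ at $\pm(\Lambda+1)$. In Appendix A this amounts to replacing $\beta_t$ by $\operatorname{clip}(\hat\beta_t)+\delta_t$. Since $\|\delta_t\|_2\le1$, this preserves $S$ and the condition $\|B_j\|\ge\Lambda$.

All transmitted numbers are now at most $p^{O(1)}$ in size, with probability $1-o(1)$. For a given $T$, each $Q_j$ is a polynomial in these numbers of bounded degree, with $p^{O(1)}$ terms. Rounding each number to $O(L)$ bits thus changes $Q_j$ by at most $\Lambda^2/40$, which the slack in (11) absorbs. The message has $O(rpL^3)\le kp$ bits for large $n$. ∎

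## D Collection of known results

**Lemma 9** (subgaussian designs). *Consider one task, or one of its folds, with $n\ge CsL$. With probability at least $1-p^{-10}$, for $G,G'\in\{I,\Sigma^{-1}\}$,*
$$|G(\hat\Sigma-\Sigma)G'|_\infty\le C\sqrt{L/n},\qquad\|G(\hat\Sigma-\Sigma)G'\|_{(s)}\le C\sqrt{sL/n}.$$
*On the same event, the lasso whose penalty is a sufficiently large constant times $\sigma\sqrt{L/n}$ has $\ell_2$ error at most $C\sigma\sqrt{sL/n}$.*

The matrix bounds are Bernstein's inequality combined with nets of sparse unit vectors [Vershynin, 2018]. The lasso bound is from Bickel et al. [2009], with the restricted eigenvalue condition supplied by Rudelson and Zhou [2013].

**Lemma 10** (moments of sums). *Let $Z_1,\dots,Z_m$ be independent and centered, and let $q_0$ be even.*

1. *If $\|Z_t\|_{L^q}\le\sqrt q$ for $2\le q\le q_0$, then $\|\sum_ta_tZ_t\|_{L^{q_0}}\le C\sqrt{q_0}\,\|a\|_2$.*
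2. *If $\|Z_t\|_{L^q}\le q$ for $2\le q\le q_0$, then $\|\sum_tZ_t\|_{L^{q_0}}\le C(\sqrt{mq_0}+q_0)$.*

These are the usual subgaussian and subexponential bounds. Only moments up to $q_0$ are needed: symmetrize, expand the $q_0$-th power, and compare term by term with Gaussian or Laplace variables.

**Lemma 11** (Gaussian polynomials; see Janson [1997]). *Let $\psi$ be a polynomial of degree at most $b$ in a standard Gaussian vector. With constants independent of the dimension:*

1. *$\|\psi\|_{L^q}\le C(b,q)\|\psi\|_{L^1}$. By Hölder's inequality, $E\prod_i\psi_i\le C\prod_iE\psi_i$ for a bounded number of nonnegative polynomials of bounded degree.*
2. *$\operatorname{Var}\psi\le E|\nabla\psi|^2\le b\|\psi\|^2$. By Taylor's formula, $\|\psi(\cdot-a)\|\le C(b)(1+|a|)^b\|\psi\|$.*
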